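\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}

\newcommand{\V}{\mathcal V}
\newcommand{\G}{\mathcal G}
\newcommand{\I}{\mathcal I}
\newcommand{\HH}{\mathcal H}
\newcommand{\U}{\mathcal U}
\newcommand{\C}{\mathcal C}
\newcommand{\F}{\mathcal F}
\newcommand{\R}{\mathcal R}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\diag}{diag}

\title{Decentralised epidemic control with heterogeneous adaptation laws:\\ an exact condition for positive and finite limiting gains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
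We study decentralised adaptive-gain control of the Susceptible--Infected--Susceptible (SIS) model on a strongly connected network. Each controlled node lowers its infection rate or raises its recovery rate at a speed $\alpha_i x_i^{p_i}$, where $x_i$ is its infected fraction. Any uncontrolled nodes are assumed to form a strictly subcritical subnetwork. Walsh, Ye, Anderson and Sun proved that the disease is eliminated with positive and finite limiting gains when the controlled nodes share one type of control and one integer exponent, and they left unequal exponents open. We allow arbitrary real exponents $p_i>0$ and any mixture of the two types. We give a necessary and sufficient condition, on the network and the exponents, for the limiting gains to be positive and finite for all $\alpha_i$ and all initial states. The condition can fail, and then some gain degenerates for an open set of parameters. Under infection rate control, exponents in $[p_-,p_+]$ are safe on every network if and only if $p_+<\max\{2,2p_-+1\}$. Under recovery rate control, we find the sharp threshold for each network size. We also characterise when elimination is always exponentially fast, and show that a common nondecreasing law $\phi$ keeps the gains positive and finite exactly when $\int_0^1\phi(\xi)\,d\xi/\xi<\infty$.
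\end{abstract}

\section{Introduction}

The deterministic SIS network model describes a disease that confers no immunity and spreads among interacting populations \cite{LY,Mei}. Its long-term behaviour is decided by a reproduction number $\R_0$. The disease dies out if $\R_0\le1$ and becomes endemic if $\R_0>1$. Many control methods lower $\R_0$ by a static intervention designed from knowledge of the network; see the survey \cite{NPP}. Memoryless local feedback needs no such knowledge, but the controllers studied in \cite{YLAC} can only reduce the endemic level.

Adaptive gains remove this limitation. Xu, Lu, Xu and Zhan \cite{Xu} showed, for a closely related model, that the disease is eliminated if each recovery rate grows in proportion to the local infection level. Walsh, Ye, Anderson and Sun \cite{WYAS} introduced the family of laws studied here, in which node $i$ adapts its infection rate or its recovery rate at speed $\alpha_ix_i^p$. Their main theorem \cite[Theorem~2]{WYAS} states that infection rate control eliminates the disease and that every gain has a positive limit. Their Theorems 3--5 cover recovery rate control and control of a subset of the nodes. The conclusion about the gains matters in practice, since a degenerate gain means complete isolation of a population or unbounded medical effort.

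These theorems require all controlled nodes to agree on the integer $p$ and on the type of control. Remark~2 of \cite{WYAS} observes that elimination survives unequal exponents and leaves open whether the gains stay positive. The same paper reports simulations suggesting $1/t$ decay for $p=2$, and lists mixed control as future work. For a class of \emph{linear} plants, Sun, Rantzer, Li and Robertsson \cite[Theorem~3]{Sun} state that the gains remain bounded for arbitrary exponents $p_i\ge1$. We are not aware of an earlier result on the limiting gains of the SIS model with unequal exponents.

In this paper, we settle the question for arbitrary real exponents and mixed control, on strongly connected networks whose uncontrolled part is strictly subcritical. The answer differs from the one stated for linear plants. A slowly adapting group of nodes can approach its epidemic threshold from above and keep infecting its neighbours, whose gains then degenerate. We identify exactly the groups that can do this, and call them \emph{reservoirs}. Theorem~\ref{thm:main} shows that the gains are positive and finite for all tuning parameters and initial states if and only if no proper subset of the nodes is a reservoir. It also shows that convergence is always exponential if and only if there is no reservoir at all.

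We then derive design rules that need no knowledge of the rates. Under infection rate control, integer exponents in $[p_-,p_+]$ are safe on every network exactly when $p_+\le2p_-$. Under recovery rate control the condition is $p_+\le2p_-+1$. In the setting of \cite[Theorem~2]{WYAS} with $p\ge2$, we prove that sufficiently slow adaptation gives decay of exact order $t^{-1/(p-1)}$. Finally, we treat monotone laws that are not powers.

From \cite{WYAS} we borrow the division of nodes according to whether their adaptation integral converges, and the use of a left Perron vector to obtain a $1/t$ lower bound. The comparison arguments for cooperative concave systems are classical \cite{Smith86,Smith95}.

Section~\ref{sec:model} gives the model and the problem. Section~\ref{sec:main} states and proves the main theorem, Section~\ref{sec:cons} develops its consequences, and Section~\ref{sec:con} concludes.

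\subsection{Notation}

Vector inequalities are entrywise, and $\one$ is the vector of ones. The spectral radius and spectral abscissa of $A$ are $\rho(A)$ and $s(A)$. For an index set $K$, we write $A_K$ for the principal submatrix and $x_K$ for the subvector. The letters $c$ and $C$ denote positive constants that may change from line to line. We write $f\asymp g$ if $cg\le f\le Cg$ for all large $t$.

\subsection{Graphs and Metzler Matrices}

A nonnegative $n\times n$ matrix $B$ defines a graph $\G$ on $\V=\{1,\dots,n\}$, with an edge from $j$ to $i$ when $b_{ij}>0$. In that case $j$ is an \emph{in-neighbour} of $i$. The subgraph induced by $K$ is $\G[K]$, and $\partial K$ is the set of nodes outside $K$ that have an edge into $K$. A \emph{component} is a strongly connected component. A single node counts as strongly connected.

A matrix is Metzler if its off-diagonal entries are nonnegative. We use the following standard facts \cite{BP}.
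\begin{itemize}
\item[(M1)] A Metzler matrix $A$ is Hurwitz if and only if $Ak<0$ for some $k>0$.
\item[(M2)] If $A$ is Metzler and irreducible (or $1\times1$), then $s(A)$ is a simple eigenvalue with positive left and right eigenvectors. The eigenvalue and the normalised eigenvectors depend smoothly on $A$. Moreover, $s(A)$ is strictly increasing in every entry, and it strictly exceeds the spectral abscissa of every proper principal submatrix.
\item[(M3)] If $N\ge0$ and $\Delta$ is positive diagonal, then $s(-\Delta+N)$ has the sign of $\rho(\Delta^{-1}N)-1$.
\end{itemize}
We also use the comparison principle \cite[Chapter~3]{Smith95}: for a differential equation whose Jacobian is Metzler on a box, a subsolution in that box which starts below a supersolution stays below it.

\section{Controlled SIS Network and Problem Formulation}\label{sec:model}

\subsection{The Controlled Model}

There are $n\ge2$ populations. Population $i$ has infected fraction $x_i\in[0,1]$ and recovery rate $d_i>0$, and it is infected by population $j$ at rate $b_{ij}\ge0$. Let $D=\diag(d_i)$ and $\R_0(K)=\rho(D_K^{-1}B_K)$, with $\R_0(\emptyset)=0$.

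Partition $\V$ into the nodes $\I$ under infection rate control, the nodes $\HH$ under recovery rate control, and the uncontrolled nodes $\U$. Put $\C=\I\cup\HH$. With $g_i(0)=1$, the laws of \cite{WYAS} are
\begin{align*}
\dot x_i&=-d_ix_i+(1-x_i)g_i(Bx)_i, & \dot g_i&=-\phi_i(x_i)g_i, && i\in\I,\\
\dot x_i&=-d_ig_ix_i+(1-x_i)(Bx)_i, & \dot g_i&=\phi_i(x_i), && i\in\HH.
\end{align*}
Nodes in $\U$ follow the first line with $\phi_i=0$. To treat all nodes together, set $(\gamma_i,\sigma_i)=(1/g_i,1)$ for $i\in\HH$ and $(\gamma_i,\sigma_i)=(g_i,0)$ otherwise. Then
\begin{equation}\label{eq:sys}
\dot x_i=f_i(x,\gamma):=\gamma_i^{-\sigma_i}\bigl[-d_ix_i+(1-x_i)\gamma_i(Bx)_i\bigr],\qquad
\dot\gamma_i=-\phi_i(x_i)\gamma_i^{1+\sigma_i},\qquad \gamma(0)=\one .
\end{equation}

\begin{assumption}\label{as:net}
The graph $\G$ is strongly connected, and $\R_0(\U)<1<\R_0(\V)$.
\end{assumption}

The condition on $\U$ is the one in \cite[Theorems 4 and 5]{WYAS}. It holds trivially when every node is controlled.

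\begin{assumption}\label{as:mono}
For $i\in\C$, the function $\phi_i$ is continuous and nondecreasing on $[0,1]$, and vanishes only at $0$.
\end{assumption}

Assumptions \ref{as:net} and \ref{as:mono} are in force throughout. Most results concern the following special case.

\begin{assumption}\label{as:pow}
For $i\in\C$, $\phi_i(\xi)=\alpha_i\xi^{p_i}$ with real $\alpha_i>0$ and $p_i>0$. By convention, $p_i=\infty$ for $i\in\U$.
\end{assumption}

\subsection{Problem Formulation}

We always take $x(0)\in[0,1]^n\setminus\{0\}$. If some $\phi_i$ is not Lipschitz, our statements apply to every solution. The cube $[0,1]^n$ is invariant, since $f_i\ge0$ when $x_i=0$ and $f_i<0$ when $x_i=1$. We have $\gamma_i=\exp(-\int_0^t\phi_i(x_i))$ on $\I$ and $\gamma_i=(1+\int_0^t\phi_i(x_i))^{-1}$ on $\HH$, so solutions exist for all time. On bounded time intervals $\dot x_i\ge-Cx_i+c(Bx)_i$, so strong connectivity gives $x(t)>0$ for $t>0$.

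Each $\gamma_i$ decreases to a limit $\bar\gamma_i\ge0$, and
\begin{equation}\label{eq:int}
\bar\gamma_i>0\iff\int_0^\infty\phi_i(x_i(t))\,dt<\infty .
\end{equation}
The inequality $\bar\gamma>0$ says precisely that every gain $g_i$ has a positive and finite limit. Write $\bar\Gamma=\diag(\bar\gamma_i)$ and $\R_\infty=\rho(D^{-1}\bar\Gamma B)$.

\begin{problem}\label{prob}
Under Assumption~\ref{as:pow}, determine the networks and exponents for which $x(t)\to0$ and $\bar\gamma>0$ for all $\alpha$ and all $x(0)$.
\end{problem}

\section{Control with Heterogeneous Exponents}\label{sec:main}

\subsection{Elimination and Critical Components}

The state $x(t)$ need not be monotone in time. We first compare it with a trajectory that is. Given a solution of \eqref{eq:sys}, define its \emph{envelope} $z$ by
\[
\dot z=f(z,\gamma(t)),\qquad z(0)=\one .
\]
The gains in this equation are still those generated by $x$. Let $L=\max_i\{d_i+(B\one)_i\}$.

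\begin{lemma}\label{lem:env}
The envelope has the following properties.
\begin{itemize}
\item[(a)] $0<z\le\one$ and $\dot z\le0$.
\item[(b)] $x\le z$. If $x(t_0)\ge\theta\one$ with $\theta\in(0,1]$, then $x(t)\ge\theta z(t)$ for $t\ge t_0$. In particular, $x_i\asymp z_i$.
\item[(c)] $\gamma_i(Bz)_i\le Lz_i$ for all $i$ and all $t\ge0$.
\end{itemize}
\end{lemma}

\begin{proof}
On the cube, the Jacobian $J=\partial f/\partial x$ is Metzler and $f_i$ is nondecreasing in $\gamma_i$. Since $\dot\gamma\le0$, differentiation gives $\ddot z\le J\dot z$. Also $\dot z(0)=-D\one<0$, so $\dot z\le0$ by comparison. Positivity follows from $\dot z_i\ge-d_i\gamma_i^{-\sigma_i}z_i$.

For (b), note that $x(0)\le z(0)$, and that $\theta z$ is a subsolution because $\theta f(z,\gamma)\le f(\theta z,\gamma)$. Finally, $\dot z_i\le0$ reads $\gamma_i(Bz)_i\le[d_i+\gamma_i(Bz)_i]z_i$, which gives (c).
\end{proof}

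Let $A(\gamma)=\diag(\gamma_i^{-\sigma_i})\bigl(-D+\diag(\gamma_i)B\bigr)$. Its submatrix $A_K(\gamma)$ depends only on $\gamma_K$ and is entrywise nondecreasing in $\gamma_K$. For $K\subseteq\V$ and a positive vector $w$ indexed by $K$,
\begin{equation}\label{eq:proj}
w^\top\dot z_K=w^\top A_K(\gamma)z_K-Q+P,
\end{equation}
where
\[
Q=\sum_{i\in K}w_i\gamma_i^{1-\sigma_i}z_i(B_Kz_K)_i\ge0,\qquad
P=\sum_{i\in K}w_i\gamma_i^{1-\sigma_i}(1-z_i)\sum_{j\in\partial K}b_{ij}z_j\ge0 .
\]
Let $\F=\{i:\bar\gamma_i>0\}$. A component $K$ of $\G[\F]$ is \emph{critical} if $s(A_K(\bar\gamma))=0$.

\begin{lemma}\label{lem:elim}
There holds $z(t)\to0$, and hence $x(t)\to0$. Every component $K$ of $\G[\F]$ satisfies $s(A_K(\bar\gamma))\le0$. If no component is critical, then $\R_\infty<1$ and $x(t)\to0$ exponentially fast.
\end{lemma}

\begin{proof}
The envelope decreases to a limit $\bar z$. Suppose that $\bar z_i>0$ for some $i\in\C$. Then $x_i$ is eventually bounded away from zero, so $\gamma_i\to0$. Hence $\dot z_i\le-d_i\bar z_i/2$ for large $t$, which is impossible. Thus $\bar z_\C=0$. It follows that $\dot z_\U\le(-D+B)_\U z_\U+o(1)$. This matrix is Metzler and Hurwitz, so $\bar z_\U=0$.

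Let $K$ be a component of $\G[\F]$, and let $w>0$ be a left eigenvector of $A_K(\bar\gamma)$ for $\bar s=s(A_K(\bar\gamma))$. Put $y=w^\top z_K$. By \eqref{eq:proj},
\begin{equation}\label{eq:y}
0\ge\dot y=\bar sy+E-Q+P,\qquad E:=w^\top\bigl(A_K(\gamma)-A_K(\bar\gamma)\bigr)z_K\ge0 .
\end{equation}
Since $Q\le Cy^2$ and $0<y\to0$, we obtain $\bar s\le0$.

The rows of $\bar\Gamma B$ outside $\F$ vanish. If no component is critical, the block triangular form of this matrix and (M3) give $\R_\infty<1$. By (M3) and (M1), there are $k>0$ and $\mu>0$ with $(-D+\diag(\gamma_i(t))B)k\le-\mu k$ for large $t$. Because $\gamma_i^{-\sigma_i}\ge1$, also $A(\gamma(t))k\le-\mu k$. As $\dot z\le A(\gamma)z$, comparison yields $z\le C\exp(-\mu t)k$.
\end{proof}

\begin{lemma}\label{lem:crit}
Let $K$ be a critical component, let $y$ be as in \eqref{eq:y}, and put
\[
u(t)=\sum_{i\in K}\int_t^\infty\phi_i(x_i(t'))\,dt'.
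\]
Then $K$ contains a controlled node and $\R_0(K)>1$. Moreover, $x_i\asymp z_i\asymp y$ for $i\in K$, $E\asymp uy$ and $Q\asymp y^2$. For large $t$,
\begin{equation}\label{eq:crit}
y\ge c/t,\qquad u\le Cy,\qquad z_j\le Cy^2\quad(j\in\partial K).
\end{equation}
\end{lemma}

\begin{proof}
Since $\R_0(\U)<1$, the set $K$ is not contained in $\U$. The matrix $B_K$ has no zero row: this follows from strong connectivity if $|K|\ge2$, and from criticality if $|K|=1$. Controlled nodes have $\bar\gamma_i<1$, so (M2) gives $s(A_K(\one))>0$, that is, $\R_0(K)>1$.

The gains in $K$ are bounded away from zero. Applying Lemma~\ref{lem:env}(c) along paths in $K$ gives $z_i\asymp y$ for $i\in K$, and hence $Q\asymp y^2$. Next,
\[
E=\sum_{i\in K\cap\I}w_i(\gamma_i-\bar\gamma_i)(B_Kz_K)_i+\sum_{i\in K\cap\HH}w_id_i\bigl(\bar\gamma_i^{-1}-\gamma_i^{-1}\bigr)z_i .
\]
Each gain difference here is comparable to $\int_t^\infty\phi_i(x_i)$, so $E\asymp uy$.

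With $\bar s=0$, \eqref{eq:y} gives $\dot y\ge-Cy^2$ and $E+P\le Cy^2$. The first inequality yields $y\ge c/t$. The second yields the other two bounds, since $1-z_i\ge1/2$ for large $t$.
\end{proof}

\subsection{Reservoirs and the Main Result}

Assumption~\ref{as:pow} holds for the rest of Section~\ref{sec:main}. Associate with node $j$ the map
\begin{equation}\label{eq:T}
T_j(\beta)=\max\Bigl\{\beta,\ \frac{1+\sigma_j\beta}{p_j+\sigma_j}\Bigr\},\qquad\beta\ge0 .
\end{equation}
Thus $T_j(\beta)$ equals $\max\{\beta,1/p_j\}$ on $\I$, $\max\{\beta,(1+\beta)/(1+p_j)\}$ on $\HH$, and $\beta$ on $\U$. Each $T_j$ is nondecreasing and satisfies $T_j(\beta)\ge\beta$. It also satisfies $T_j(\nu\beta)\le\nu T_j(\beta)$ for $\nu\ge1$. Compositions inherit these three properties.

An \emph{outward path} from $K$ is a path $\pi=(j_1,\dots,j_h)$ of $h\ge1$ distinct nodes outside $K$ such that $j_1$ has an in-neighbour in $K$. It is an \emph{excursion} if in addition $j_h\in\partial K$. Put $T_\pi=T_{j_h}\circ\dots\circ T_{j_1}$.

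\begin{definition}\label{def:res}
Let $K\subseteq\V$ be nonempty and put $q_K=\min_{i\in K}p_i$. The set $K$ is a \emph{reservoir} if
\begin{itemize}
\item[(R1)] $\G[K]$ is strongly connected and $\R_0(K)>1$;
\item[(R2)] $q_K\ge2$;
\item[(R3)] $T_\pi(a_K)\ge2a_K$ for every excursion $\pi$ from $K$, where $a_K=1/(q_K-1)$.
\end{itemize}
A reservoir is \emph{proper} if $K\ne\V$.
\end{definition}

By Assumption~\ref{as:net}, (R1) implies $q_K<\infty$. The whole set $\V$ is a reservoir exactly when all exponents are at least $2$. The definition does not involve $\alpha$ or $x(0)$.

The intuition is as follows. A group that approaches its threshold from above decays like $t^{-a_K}$. Node $j$ converts an input of order $t^{-\beta}$ into an infection level of order about $t^{-T_j(\beta)}$. Condition (R3) says that the infection returning to $K$ is no larger, in order, than the quadratic saturation term in $K$.

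The following theorem solves Problem~\ref{prob}.

\begin{theorem}\label{thm:main}
Consider \eqref{eq:sys} under Assumptions \ref{as:net} and \ref{as:pow}. Then $x(t)\to0$ for all $\alpha$ and $x(0)$, and the following hold.
\begin{enumerate}
\item There holds $\bar\gamma>0$ for all $\alpha$ and $x(0)$ if and only if there is no proper reservoir.
\item The convergence of $x(t)$ is exponentially fast for all $\alpha$ and $x(0)$ if and only if there is no reservoir.
\item Let $K$ be a reservoir and let $x(0)>0$. For all $\alpha$ in a nonempty open subset of $(0,\infty)^\C$, we have $\bar\gamma_i>0$ and $x_i(t)\asymp t^{-1/(q_K-1)}$ for $i\in K$, and every excursion from $K$ contains a node $j$ with $\bar\gamma_j=0$.
\end{enumerate}
\end{theorem}

We prove this by showing that the reservoirs are exactly the sets that can occur as critical components.

\subsection{Every Critical Component Is a Reservoir}

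\begin{proposition}\label{prop:nec}
Every critical component $K$ is a reservoir, and $x_i(t)=O(t^{-a_K})$ for $i\in K$.
\end{proposition}

\begin{proof}
Lemma~\ref{lem:crit} gives (R1). Write $q=q_K$, so that $-\dot u\asymp y^q$. Since $u$ is finite and $y\ge c/t$, we have $q>1$ and $u\ge ct^{1-q}$. Since $u\le Cy$, we also have $\dot u\le-cu^q$, so $u\le Ct^{-a}$ with $a=1/(q-1)$. Comparing the two bounds gives $(q-1)^2\ge1$, which is (R2).

Because $y$ is nonincreasing, $t\,y(t)^q\le Cu(t/2)\le Ct^{-a}$. As $1+a=qa$, we obtain
\begin{equation}\label{eq:ybounds}
ct^{-1}\le y(t)\le Ct^{-a}.
\end{equation}

For each node $j$, let $\beta_j=\sup\{\beta\ge0:z_j=O(t^{-\beta})\}$. We claim that
\begin{equation}\label{eq:edge}
\beta_j\le T_j(\beta_l)\qquad\text{whenever $b_{jl}>0$ and $\beta_l<\infty$.}
\end{equation}
Take $\beta\in(0,\beta_j)$ with $\beta p_j\ne1$. Then $x_j\le z_j=O(t^{-\beta})$, and Lemma~\ref{lem:env}(c) gives $z_l\le Cz_j/\gamma_j$. There are three cases.
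\begin{itemize}
\item If $\beta p_j>1$, which includes $j\in\U$, then $\bar\gamma_j>0$ by \eqref{eq:int}. Hence $\beta\le\beta_l$.
\item If $\beta p_j<1$ and $j\in\I$, then $\beta<1/p_j\le T_j(\beta_l)$.
\item If $\beta p_j<1$ and $j\in\HH$, then $1/\gamma_j=O(t^{1-\beta p_j})$. Hence $\beta_l\ge\beta(1+p_j)-1$, that is, $\beta\le(1+\beta_l)/(1+p_j)$.
\end{itemize}
In each case $\beta\le T_j(\beta_l)$. Letting $\beta\uparrow\beta_j$ proves \eqref{eq:edge}.

All nodes of $K$ have the same exponent $\beta_K$, and $a\le\beta_K\le1$ by \eqref{eq:ybounds}. Let $\pi$ be an excursion with last node $j$. By \eqref{eq:crit}, $\beta_j\ge2\beta_K$. Iterating \eqref{eq:edge} along $\pi$ gives
\[
2\beta_K\le\beta_j\le T_\pi(\beta_K)\le(\beta_K/a)\,T_\pi(a).
\]
This is (R3).
\end{proof}

\subsection{Every Reservoir Can Become Critical}

Fix a reservoir $K$. Write $q=q_K$, $a=a_K\le1$, $W=\V\setminus K$, $r(\gamma)=s(A_K(\gamma))$ and $r_0=r(\one)>0$. The next lemma shows that $K$ does not cross its threshold if it adapts slowly, its surroundings adapt quickly, and its own gains stay bounded below.

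\begin{lemma}\label{lem:barrier}
For all $\theta,\lambda\in(0,1)$ there is $\varepsilon>0$ with the following property. Suppose that
\[
x(0)\ge\theta\one,\qquad \alpha_i\le\varepsilon\ \ (i\in K\cap\C),\qquad \alpha_j\ge1/\varepsilon\ \ (j\in W\cap\C).
\]
\begin{itemize}
\item[(a)] If $\gamma_K\ge\lambda\one$ on $[0,\tau]$, then $r(\gamma(t))\ge r_0(1+t)^{-a}$ on $[0,\tau]$.
\item[(b)] If $\gamma_K\ge\lambda\one$ for all time, then $K$ is a critical component and $x_i\asymp t^{-a}$ for $i\in K$.
\end{itemize}
When $K=\V$, the condition $x(0)\ge\theta\one$ can be dropped.
\end{lemma}

\begin{proof}
In the proof of (a), constants depend only on the network, the control types, the exponents, $K$, $\theta$ and $\lambda$. We will choose a large number $M$ and then a small $\varepsilon$. The constants $c$ and $C$ depend on neither.

\emph{Step 1: the dynamics in $K$.} Let $w(\gamma)$ be the left Perron vector of $A_K(\gamma)$ with $w^\top\one=1$. On $[\lambda,1]^K$, both $r$ and $w$ are smooth and $w\ge c\one$. Put
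\[
\eta(t)=r(\gamma(t))/r_0\le1,\qquad y(t)=w(\gamma(t))^\top z_K(t)\le1 .
\]
Unlike in \eqref{eq:y}, the weight now moves with the gains. By Lemma~\ref{lem:env}(c), there is a constant $k_0$ such that $cy\le z_i\le k_0y$ for $i\in K$. Hence $|\dot\gamma_i|\le C\varepsilon y^q$ for $i\in K$, and the derivative of $w$ contributes at most $C\varepsilon y^{q+1}$ to $\dot y$. By (R1), $B_K$ has no zero row, so $Q\ge2\kappa y^2$ for a constant $\kappa>0$. For small $\varepsilon$, \eqref{eq:proj} therefore gives
\begin{equation}\label{eq:inner}
0\le-\dot\eta\le C\varepsilon y^q,\qquad
\dot y\le r_0\eta y-\kappa y^2+C\sum_{j\in\partial K}z_j .
\end{equation}

\emph{Step 2: the barrier.} Put $a_i=a$ for $i\in K$. For $j\in W$, let $a_j$ be the minimum of $T_\pi(a)$ over outward paths $\pi$ ending at $j$. Such paths exist by strong connectivity. Let $m_j=a_j/a\ge1$. Then
\begin{equation}\label{eq:labels}
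m_j\ge2\quad(j\in\partial K),\qquad a_j\le T_j(a_l)\quad(j\in W,\ b_{jl}>0).
\end{equation}
The first statement is (R3). The second is immediate if $l\in K$. Otherwise, take a minimising path to $l$. If it avoids $j$, append $j$. If it contains $j$, then $a_j\le a_l\le T_j(a_l)$.

Set $k_i=k_0$ on $K$ and $k_j=1$ on $W\cap\C$. The matrix $(-D+B)_{W\cap\U}$ is Hurwitz. Taking a large multiple of the vector from (M1), we can choose $k_j\ge1$ on $W\cap\U$ and $\mu\in(0,\min_id_i/2]$ such that
\begin{equation}\label{eq:k}
(Bk)_j\le(d_j-\mu)k_j\qquad(j\in W\cap\U).
\end{equation}
Let $\bar m=\max_{j\in\V}m_j$ and take $M>2^{\bar m}$. We claim that, on $[0,\tau]$,
\begin{equation}\label{eq:barrier}
y<M\eta,\qquad z_j<Mk_j\eta^{m_j}\quad(j\in W).
\end{equation}
These inequalities hold at $t=0$. As long as they hold, $\eta>0$ and $-\dot\eta\le\delta\eta^q$, where $\delta=C\varepsilon M^q$. Choose $\varepsilon$ so small that $(q-1)\delta\le1$ and $\bar m\delta<\min\{1,\mu\}$. Then $\frac{d}{dt}\eta^{1-q}\le1$, so
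\begin{equation}\label{eq:eta}
\eta(t)\ge(1+t)^{-a}.
\end{equation}
It thus suffices to prove \eqref{eq:barrier}.

Suppose that equality first occurs in \eqref{eq:barrier} at time $t_1$. By continuity, \eqref{eq:eta} holds up to $t_1$. On $[0,1]$ it gives $\eta\ge1/2$, so the right-hand sides of \eqref{eq:barrier} exceed $1$ there. Hence $t_1>1$. At $t_1$ we have
\begin{equation}\label{eq:contact}
1/t_1\le2\eta^{1/a},\qquad z_l\le Mk_l\eta^{m_l}\quad(l\in\V).
\end{equation}
The quantity that reaches its bound at $t_1$ must have derivative at least that of the bound. We show that this is impossible.

\emph{Step 3: contact in $K$.} Suppose that $y=M\eta$ at $t_1$. By \eqref{eq:inner}, \eqref{eq:labels} and \eqref{eq:contact},
\[
\dot y\le(r_0-\kappa M+C)M\eta^2\le-M\eta^2,
\]
provided $M$ is large enough. This fixes $M$. On the other hand, $q\ge2$ gives $M\dot\eta\ge-\delta M\eta^2>-M\eta^2$, a contradiction.

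\emph{Step 4: contact in $W$.} Suppose that $z_j=Mk_j\eta^{m_j}$ at $t_1$. The derivative of this bound is at least $-m_j\delta z_j>-\mu z_j$. It is therefore enough to show that $\dot z_j\le-\mu z_j$ at $t_1$. Write $v=(Bz)_j$.

If $j\in\U$, then \eqref{eq:labels} gives $m_l\ge m_j$ for every in-neighbour $l$. By \eqref{eq:contact} and \eqref{eq:k}, $v\le(d_j-\mu)z_j$, as required.

Now let $j\in\C$, and abbreviate $p=p_j$ and $\sigma=\sigma_j$. It is enough to show that $\gamma_jv\le d_jz_j/2$ at $t_1$. Let $\beta$ be the least $a_l$ over in-neighbours $l$ of $j$. Then $v(t_1)\le CM\eta^{\beta/a}$ and $a_j\le T_j(\beta)$.

\emph{Case 1: $a_j\le\beta$.} Here $v\le Cz_j$ at $t_1$, so it suffices that $\gamma_j(1)\to0$ as $\varepsilon\to0$, uniformly over the solutions considered. If $\gamma_j(1)\ge\nu>0$, then $x_j\ge\theta\exp(-d_j/\nu)$ on $[0,1]$. Hence
\[
\nu\le\gamma_j(1)\le\Bigl(1+\int_0^1\phi_j(x_j)\Bigr)^{-1}\le\varepsilon\,\theta^{-p}\exp(pd_j/\nu).
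\]
For fixed $\nu$, this is false when $\varepsilon$ is small.

\emph{Case 2: $a_j>\beta$.} Now \eqref{eq:T} gives $a_j(p+\sigma)\le1+\sigma\beta$. By Lemma~\ref{lem:env}, $x_j\ge\theta\gamma_jv/L$ at all times. Therefore
\[
\frac{d}{dt}\gamma_j^{-(p+\sigma)}=(p+\sigma)\alpha_j(x_j/\gamma_j)^p\ge c\,v^p/\varepsilon .
\]
Since $v$ is nonincreasing, integration gives $\gamma_j(t_1)^{-(p+\sigma)}\ge c\,t_1v(t_1)^p/\varepsilon$. Using \eqref{eq:contact}, at $t_1$ we obtain
\[
(\gamma_jv)^{p+\sigma}\le\frac{C\varepsilon v^\sigma}{t_1}\le C\varepsilon M\eta^{(1+\sigma\beta)/a}\le C\varepsilon M\eta^{m_j(p+\sigma)} .
\]
Since $z_j=M\eta^{m_j}$ at $t_1$, this gives $\gamma_jv\le d_jz_j/2$ for small $\varepsilon$.

This proves (a). The bound $x(0)\ge\theta\one$ was used only in Step~4, which is absent when $K=\V$.

\emph{Step 5: proof of (b).} The set $K$ lies in a component $K'$ of $\G[\F]$. By (a) and Lemma~\ref{lem:elim},
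\[
0\le s(A_K(\bar\gamma))\le s(A_{K'}(\bar\gamma))\le0 .
\]
By (M2), $K'=K$, and $K$ is critical. Proposition~\ref{prop:nec} gives $x_i=O(t^{-a})$ on $K$. For the lower bound, $r$ is Lipschitz on $[\lambda,1]^K$ and $\gamma_i-\bar\gamma_i\le u$ on $K$. By (a) and Lemma~\ref{lem:crit}, for large $t$ and $i\in K$,
\[
r_0(1+t)^{-a}\le r(\gamma(t))-r(\bar\gamma)\le Cu(t)\le Cx_i(t).\qedhere
\]
\end{proof}

It remains to choose $\alpha$ so that the gains in $K$ do stay bounded below. We steer them all to a common value just above the threshold, using a fixed point argument.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Elimination follows from Lemma~\ref{lem:elim}. We prove Item~3 first.

For $\lambda\in(0,1]$, let $\gamma^\lambda$ be the vector indexed by $K$ that equals $\lambda$ on $K\cap\C$ and $1$ on $K\cap\U$. The spectral radius of $D_K^{-1}\diag(\gamma^\lambda)B_K$ exceeds $1$ at $\lambda=1$ and tends to $\R_0(K\cap\U)<1$ as $\lambda\to0$. Hence $r(\gamma^{\lambda_*})=0$ for some $\lambda_*\in(0,1)$. By continuity and strict monotonicity of $r$, there is $\lambda_1\in(\lambda_*,1)$ such that
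\begin{equation}\label{eq:wall}
r(\gamma)<0\quad\text{whenever $0<\gamma_K\le\gamma^{\lambda_1}$ and $\gamma_i=\lambda_*/2$ for some $i\in K\cap\C$.}
\end{equation}
Fix $\lambda_0\in(\lambda_*,\lambda_1)$. Take $\varepsilon$ from Lemma~\ref{lem:barrier} with $\lambda=\lambda_*/2$ and $0<\theta<\min_ix_i(0)$. Put $\alpha_j=2/\varepsilon$ for $j\in W\cap\C$.

Consider the auxiliary system obtained from \eqref{eq:sys} by replacing $\gamma_i$ with $\max\{\gamma_i,\lambda_0\}$ in $f_i$, for each $i\in K\cap\C$. Since $r(\gamma^{\lambda_0})>0$, a small multiple of the right Perron vector of $A_K(\gamma^{\lambda_0})$, extended by zero outside $K$, is a constant subsolution lying below $x(0)$. Thus the auxiliary solution satisfies $x_i(t)\ge\chi$ for $i\in K$ and $t\ge0$, with $\chi>0$ independent of $\alpha$.

Let $\Lambda_i=\log(1/\lambda_0)$ on $\I$ and $\Lambda_i=1/\lambda_0-1$ on $\HH$. Then $\gamma_i(\tau)=\lambda_0$ exactly when $\alpha_i\int_0^\tau x_i^{p_i}dt=\Lambda_i$. For the auxiliary solution, consider the map
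\[
(\alpha_i)_{i\in K\cap\C}\longmapsto\Bigl(\Lambda_i\Big/\int_0^\tau x_i^{p_i}\,dt\Bigr)_{i\in K\cap\C}.
\]
It is continuous, because the vector field is locally Lipschitz where $x>0$. It sends the box $\prod_i[\Lambda_i/\tau,\ \Lambda_i/(\tau\chi^{p_i})]$ into itself. By Brouwer's theorem it has a fixed point. Take $\tau$ so large that all coordinates in the box are less than $\varepsilon$. At the fixed point, $\gamma_i\ge\lambda_0$ on $[0,\tau]$ for all $i\in K$, so the auxiliary solution solves \eqref{eq:sys} on that interval.

Consequently, the set of $\alpha$ for which the solution of \eqref{eq:sys} satisfies
\[
\alpha_i<\varepsilon\ \text{ and }\ \lambda_*/2<\gamma_i(\tau)<\lambda_1\quad(i\in K\cap\C),\qquad \alpha_j>1/\varepsilon\quad(j\in W\cap\C)
\]
is nonempty. It is open by continuous dependence. Take $\alpha$ in this set, and suppose that some gain in $K$ reaches $\lambda_*/2$. The first such time exceeds $\tau$. At that time $r<0$ by \eqref{eq:wall}, whereas $r>0$ by Lemma~\ref{lem:barrier}(a). So this never happens. By Lemma~\ref{lem:barrier}(b), $K$ is a critical component and $x_i\asymp t^{-a}$ on $K$. An excursion contained in $\F$ would belong to the same component of $\G[\F]$ as $K$. Hence every excursion leaves $\F$, which proves Item~3.

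For Item~1, a proper reservoir has an excursion by strong connectivity, so Item~3 produces a node with $\bar\gamma_j=0$. Conversely, suppose that $\F\ne\V$ for some solution. By \eqref{eq:int}, the convergence of $x$ is not exponential. Lemma~\ref{lem:elim} then provides a critical component $K\subseteq\F$, which is a proper reservoir by Proposition~\ref{prop:nec}.

For Item~2, if there is no reservoir, then no solution has a critical component, and Lemma~\ref{lem:elim} gives exponential convergence. If there is a reservoir, Item~3 gives a solution with algebraic decay.
\end{proof}

\begin{remark}[Checking the condition]
There are at most $n$ candidate reservoirs. Indeed, a reservoir $K$ must be a component of $\G[\{j:p_j\ge q_K\}]$. Otherwise it would have an excursion within this subgraph, on which $a_Kp_j>1$ and hence $T_\pi(a_K)=a_K$. For each controlled node $i$ with $p_i\ge2$, it therefore suffices to test the component of $\G[\{j:p_j\ge p_i\}]$ that contains $i$. Condition (R1) is one spectral test. For (R3), set $a_j=a_K$ on $K$ and $a_j=\infty$ elsewhere, and perform $n$ rounds of the Bellman--Ford update $a_j\leftarrow\min_{l:\,b_{jl}>0}T_j(a_l)$ outside $K$. Then check that $a_j\ge2a_K$ on $\partial K$. \hfill$\triangle$
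\end{remark}

\section{Design Rules, Convergence Rates and General Laws}\label{sec:cons}

\subsection{Design Rules for the Exponents}

The appeal of adaptive control is that $D$ and $B$ need not be known. We therefore ask which exponents work on every network. Fix $n\ge2$ and $0<p_-\le p_+<\infty$. Call $[p_-,p_+]$ \emph{safe} for a class of controllers if $\bar\gamma>0$ for every $n$-node system of that class satisfying Assumptions \ref{as:net} and \ref{as:pow} with $p_i\in[p_-,p_+]$ on $\C$, and for all $\alpha$ and $x(0)$.

\begin{corollary}\label{cor:safe}
For infection rate control, and also for arbitrary mixtures of the two types, $[p_-,p_+]$ is safe if and only if
\begin{equation}\label{eq:safeI}
p_+<\max\{2,\ 2p_-+1\}.
\end{equation}
For recovery rate control, it is safe if and only if
\begin{equation}\label{eq:safeH}
p_+<\max\Bigl\{2,\ 2p_-+1+\frac{p_-}{(1+p_-)^{n-1}-1}\Bigr\}.
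\end{equation}
\end{corollary}

\begin{proof}
In the first case let $S(\beta)=\max\{\beta,1/p_-\}$, and in the second let $S(\beta)=\max\{\beta,(1+\beta)/(1+p_-)\}$. Since $(1+\beta)/(1+p)$ lies between $\beta$ and $1/p$, we have $T_j\le S$ for every node in either case. An excursion has at most $n-1$ nodes. A proper reservoir therefore requires $2\le q\le p_+$ and $S^{n-1}(a)\ge2a$, where $q=q_K$, $a=1/(q-1)$ and $S^{n-1}$ is the iterate of $S$.

In the first case, the last inequality is equivalent to $q\ge2p_-+1$. In the second case it forces $a<1/p_-$, and for such $a$,
\[
S^{n-1}(a)=\frac1{p_-}-\Bigl(\frac1{p_-}-a\Bigr)(1+p_-)^{-(n-1)}.
\]
The inequality is then equivalent to $q\ge2p_-+1+p_-/((1+p_-)^{n-1}-1)$. Hence \eqref{eq:safeI} and \eqref{eq:safeH} exclude proper reservoirs, and Theorem~\ref{thm:main} gives safety.

Conversely, take a directed cycle on $n$ nodes and add a self-loop with $b_{11}>d_1$. Put every node under infection rate control in the first case, and under recovery rate control in the second. Let $p_1=p_+$ and $p_j=p_-$ for $j\ne1$. The set $\{1\}$ has a single excursion, for which $T_\pi=S^{n-1}$. It is therefore a proper reservoir whenever the stated inequality fails.
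\end{proof}

For integer endpoints, \eqref{eq:safeI} becomes $p_+\le2p_-$. The fraction in \eqref{eq:safeH} lies in $(0,1]$, so \eqref{eq:safeH} becomes $p_+\le2p_-+1$. The case of a common integer exponent and a single type of control is the one proved in \cite{WYAS}.

If transmission is possible in both directions along every link, only neighbours need to coordinate.

\begin{corollary}
Under Assumptions \ref{as:net} and \ref{as:pow}, suppose that $\U=\emptyset$ and that $b_{ij}>0\Leftrightarrow b_{ji}>0$. If $p_i<2p_j+1+\sigma_j$ whenever $b_{ij}>0$, then $\bar\gamma>0$ for all $\alpha$ and $x(0)$.
\end{corollary}

\begin{proof}
A proper reservoir $K$ would contain a node $i$ adjacent to some $j\notin K$, and $(j)$ would be an excursion. The inequality $T_j(a_K)\ge2a_K$ is equivalent to $q_K\ge2p_j+1+\sigma_j$. Since $p_i\ge q_K$, this contradicts the hypothesis.
\end{proof}

\subsection{Convergence Rates}

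When the gains do not degenerate, at most three kinds of decay are possible.

\begin{proposition}
Under Assumptions \ref{as:net} and \ref{as:pow}, let $q=\min_ip_i$ and consider a solution with $\bar\gamma>0$. Either $\R_\infty<1$ and $x\to0$ exponentially fast, or $\R_\infty=1$ and $q\ge2$. In the latter case, either $x_i\asymp t^{-1}$ for all $i$, or $x_i\asymp t^{-1/(q-1)}$ for all $i$.
\end{proposition}

\begin{proof}
The only component of $\G[\F]$ is $\V$. By Lemma~\ref{lem:elim}, we may assume that it is critical. Then $\R_\infty=1$, and $q\ge2$ by Proposition~\ref{prop:nec}. If $q=2$, the claim follows from \eqref{eq:ybounds}.

Let $q>2$. In \eqref{eq:y} we have $P=0$, so $\dot y\le Cuy-cy^2$ by Lemma~\ref{lem:crit}. There are thus $\nu,\kappa>0$ such that, for large $t$, $u\le\nu y$ implies $\dot y\le-\kappa y^2$. If $u\le\nu y$ for all large $t$, then $y\asymp1/t$. Otherwise, note that at every sufficiently late time with $u=\nu y$,
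\[
\frac{d}{dt}(u-\nu y)\ge-Cy^q+\nu\kappa y^2>0 .
\]
Hence $u>\nu y$ for all large $t$. Together with \eqref{eq:crit}, this gives $u\asymp y$ and $-\dot u\asymp u^q$, so $y\asymp t^{-1/(q-1)}$.
\end{proof}

The next result proves the behaviour seen in the simulations of \cite{WYAS} for slow adaptation, and shows that it depends on the tuning.

\begin{proposition}
Under Assumptions \ref{as:net} and \ref{as:pow}, let $\I=\V$, $p_i=p\ge2$ for all $i$, and $\alpha=\epsilon\hat\alpha$ with $\hat\alpha>0$ fixed. There is $\epsilon_0>0$ such that, for all $\epsilon\in(0,\epsilon_0]$ and all $x(0)\ne0$, we have $\R_\infty=1$ and $x_i\asymp t^{-1/(p-1)}$ for every $i$. In contrast, for fixed $x(0)>0$ and all sufficiently large $\epsilon$, the convergence is exponential.
\end{proposition}

\begin{proof}
Young's inequality and $\gamma_i\le1$ give $\gamma_ix_i^{p-1}x_j\le\nu x_j^p+C_\nu\gamma_ix_i^p$ for any $\nu>0$. With $\nu$ small,
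\[
\frac{d}{dt}\sum_ix_i^p\le-c\sum_ix_i^p+C\sum_i\gamma_ix_i^p .
\]
Since $\dot\gamma_i=-\alpha_i\gamma_ix_i^p$, we have $\int_0^\infty\gamma_ix_i^p\,dt\le1/\alpha_i$. Hence $\int_0^\infty x_i^p\,dt\le C/\epsilon$ for $\epsilon\le1$. It follows that $\gamma\ge\lambda\one$ for some $\lambda\in(0,1)$ independent of $\epsilon\le1$ and of $x(0)$. Lemma~\ref{lem:barrier}(b) with $K=\V$ proves the first claim.

For the second, $x_i(t)\ge x_i(0)\exp(-d_it)$ gives $\bar\gamma_i\le\exp(-\alpha_ix_i(0)^p/(pd_i))$, as in \cite[Proposition~1]{WYAS}. Thus $\R_\infty<1$ for large $\epsilon$, so no component is critical, and Lemma~\ref{lem:elim} applies.
\end{proof}

\subsection{General Monotone Laws}

We now drop Assumption~\ref{as:pow}. The disease is still eliminated, by Lemma~\ref{lem:elim}.

\begin{theorem}\label{thm:gen}
Consider \eqref{eq:sys} under Assumptions \ref{as:net} and \ref{as:mono}, with $x(0)\ne0$. If $\bar\gamma>0$, then
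\begin{equation}\label{eq:dini}
\int_0^1\frac{\phi_i(\xi)}{\xi}\,d\xi<\infty\qquad(i\in\C).
\end{equation}
Conversely, $\bar\gamma>0$ if \eqref{eq:dini} holds and
\begin{equation}\label{eq:cross}
\int_0^{1/M}\frac{\phi_j(M\xi^2)}{\phi_i(\xi)}\,d\xi<\infty\qquad(i,j\in\C,\ M\ge1).
\end{equation}
In particular, if $\phi_i=\alpha_i\phi$ on $\C$ for a common function $\phi$, then $\bar\gamma>0$ if and only if $\int_0^1\phi(\xi)\,d\xi/\xi<\infty$.
\end{theorem}

\begin{proof}
If $\bar\gamma>0$, then $\dot x_i\ge-Cx_i$, so $x_i\ge c\exp(-Ct)$ for $t\ge1$. A change of variable in \eqref{eq:int} gives \eqref{eq:dini}.

Now assume \eqref{eq:dini} and \eqref{eq:cross}, and suppose that $\F\ne\V$. Exponential convergence and \eqref{eq:dini} would give $\F=\V$, so there is a critical component $K$. Pick $i\in K\cap\C$. Take a shortest path from $\V\setminus\F$ to $K$, and let $j\in\C$ be its first node. All later nodes lie in $\F$, and the last node before $K$ lies in $\partial K$. By Lemma~\ref{lem:env}(c) and Lemma~\ref{lem:crit}, for large $t$,
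\[
x_j\le C_1y^2,\qquad x_i\ge c_1y,\qquad \int_t^\infty\phi_i(x_i)\le Cy(t).
\]
For large integers $N$, let $J_N$ be the time interval on which $2^{-N-1}<y\le2^{-N}$. Its length satisfies $|J_N|\,\phi_i(c_12^{-N-1})\le C2^{-N}$. With $M=\max\{1,16C_1/c_1^2\}$, monotonicity of $\phi_i$ and $\phi_j$ gives
\[
\int_{J_N}\phi_j(x_j)\,dt\le C2^{-N}\frac{\phi_j(C_14^{-N})}{\phi_i(c_12^{-N-1})}
\le C\int_{c_12^{-N-2}}^{c_12^{-N-1}}\frac{\phi_j(M\xi^2)}{\phi_i(\xi)}\,d\xi .
\]
Summing over $N$ and using \eqref{eq:cross} shows that $j\in\F$, a contradiction.

For a common $\phi$, the integrand in \eqref{eq:cross} is at most $\alpha_j/\alpha_i$, because $M\xi^2\le\xi$ on the range of integration.
\end{proof}

For power laws, \eqref{eq:cross} reads $p_i<2p_j+1$, in agreement with \eqref{eq:safeI}. The theorem also admits very flat laws such as $\phi(\xi)=\exp(-1/\xi)$. It rules out $\phi(\xi)=1/(1-\log\xi)$.

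\subsection{A Two-Node Example}

Let $D$ be the identity, $b_{11}=2$, $b_{12}=b_{21}=1$ and $b_{22}=0$. Control both nodes, and take $p_2=1$. The only possible reservoir is $K=\{1\}$, and its only excursion is $(2)$.

Suppose that node 2 controls its infection rate. For $p_1=2$ we have $a_K=1$ and $T_2(a_K)=1<2a_K$. The gains are therefore always positive and finite, and the convergence is exponential. For $p_1=3$ we have $a_K=1/2$ and $T_2(a_K)=1=2a_K$. For every $x(0)>0$ there is then an open set of $(\alpha_1,\alpha_2)$ for which $x_1\asymp t^{-1/2}$ and $g_2\to0$. Thus \cite[Theorem~2]{WYAS} does not extend to the exponents $(3,1)$.

If node 2 controls its recovery rate instead, then $p_1=3$ is safe, since $T_2(1/2)=3/4<1$. For $p_1=4$ we have $T_2(1/3)=2/3$, and $g_2\to\infty$ for an open set of parameters.

\section{Conclusion}\label{sec:con}

For power-law adaptation on a strongly connected SIS network with a strictly subcritical uncontrolled part, we characterised when the limiting gains are always positive and finite, and when elimination is always exponentially fast. Both answers are expressed through reservoirs. They yield sharp limits on how far the exponents of different nodes may differ.

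Several questions remain. When a proper reservoir exists, we exhibit an open set of parameters that make a gain degenerate, but we do not describe all such parameters. For unequal laws that are not powers, Theorem~\ref{thm:gen} leaves a gap between its necessary and its sufficient condition. Sampled updates, and laws that allow a gain to return towards its initial value, are not covered.

\end{document}
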